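# Causal Irrelevance Has No Finite Axiomatization and Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statement of causal irrelevance says that, once some variables are held fixed, changing a second set cannot alter a third. Galles and Pearl (1997) proposed axioms for such statements, in analogy with the graphoid axioms for conditional independence. Bonet (2001) enlarged their list and left open whether it is complete for structural models with unique solutions. We show that it is not, and that no finite list of sound axioms is, even for statements about a single effect variable. The proof adapts a principle from intervention-only causal discovery: the most immediate effect of an intervention cannot be canceled. We then show that the implication problem for the full language is undecidable, so over finite models no effective proof system is sound and complete. For acyclic models, we give a counterexample to a published completeness theorem and show that single-effect implication is coNP-complete.

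## 1 Introduction

**Causal Irrelevance.** Much causal knowledge is qualitative. A biologist may know that one gene has no influence on another once a third is knocked out, without knowing any of the equations. Galles and Pearl (1997) formalized such knowledge with statements $(\mathbf X\nrightarrow\mathbf Y\mid\mathbf Z)$. The statement holds if changing $\mathbf X$ never changes $\mathbf Y$ in any experiment that fixes $\mathbf Z$, whatever else the experiment fixes.

**Faithfulness.** If $\mathbf Z$ intercepts every directed path from $\mathbf X$ to $\mathbf Y$, the statement holds. The converse is a faithfulness assumption, and simple mechanisms violate it.

**Example 1.** Gene $A$ moves the expression of gene $B$ between low and medium, while gene $C$ responds only when $B$ is high. Interventions on $A$ change $B$, and interventions on $B$ change $C$. Nevertheless $(A\nrightarrow C\mid\emptyset)$.

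**Axioms.** Without faithfulness, irrelevance cannot be read from a graph, so we need rules for deducing some statements from others. Galles and Pearl gave five axioms, which appear in amended form in Pearl (2009, Section 7.3.3). Bonet (2001) added three and called the resulting system $AX_{\rm uniq}$. For the class $\mathcal T_{\rm uniq}$ of models with a unique solution under every intervention, he wrote: "We do not know if $AX_{\rm uniq}$ is a complete system for $\mathcal T_{\rm uniq}$." To our knowledge, the question has remained open.

### 1.1 Contributions

We answer this question negatively and show that adding axioms cannot repair the system.

1. Causal irrelevance in $\mathcal T_{\rm uniq}$ has no finite axiomatization, even when $\mathbf Y$ is restricted to one variable (Theorem 1).
2. Whether finitely many statements imply another is undecidable. Over finite models, the valid implications are not recursively enumerable (Theorem 2).
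3. The full language has no finite axiomatization over acyclic models either. Our example is underivable both in $AX_{\rm uniq}$ and in Bonet's stronger calculus for acyclic models, contrary to his Theorem 7 (Theorem 3).
4. For acyclic models and single effects, implication is coNP-complete (Theorem 4).

Our starting point is the "most immediate child" of Mazaheri, Zhang, and Uhler (2026). They observe that the earliest child of an intervened variable is reached by only one path, so nothing can cancel the effect on it. Further hard interventions then make other children most immediate. They use this to learn graphs. We use it as an induction principle, in Theorems 1 and 4, to prove that an effect is absent.

### 1.2 Overview

Section 2 defines the language. Section 3 develops the induction principle and a test for underivability. Section 4 constructs an infinite family of irreducible valid rules. Section 5 encodes counter machines, and Section 6 treats acyclic models. Longer proofs are in Appendix A.

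### 1.3 Related Works

**Logics of Causation.** The closest work is that of Galles and Pearl (1997) and Bonet (2001). Our sums of models are Bonet's direct sums, and our chain and gate models are versions of his "fragments." Lemma 2 is close to his Theorem 5, which the conference paper states without proof. Halpern (2000) completely axiomatized a counterfactual language whose variables have given finite ranges. Irrelevance statements name no values, so their consequences must hold for all ranges at once. Vilasini and Colbeck (2022) study a distributional counterpart of relevance in unfaithful models.

**Conditional Independence.** Studený (1992) proved that conditional independence has no finite axiomatization, and Lemma 3 is his method. Li (2023) and Kühne and Yashfe (2022) proved that its implication problem is undecidable. Theorems 1 and 2 are the causal counterparts of these results. Simulating a deterministic machine by reversible moves goes back to Post (1947).

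## 2 Preliminaries

### 2.1 Notation

Capital letters denote variables, lowercase letters their values, and bold letters sets or joint values. Juxtaposition of sets denotes union. The set $\mathbf V$ of all variables is finite.

### 2.2 Models and Interventions

A model has a nonempty set of *units* $u$. Each $V\in\mathbf V$ has a nonempty domain and an equation $V=f_V$, where $f_V$ is a function of $u$ and the other variables. A hard intervention $do(\mathbf w)$ replaces the equations of $\mathbf W$ with constants.

All our models lie in $\mathcal T_{\rm uniq}$: for every unit and every intervention, including the empty one, the equations have exactly one solution. We write $\mathbf Y_{\mathbf w}(u)$ for the value of $\mathbf Y$ in that solution. Uniqueness implies *composition*: fixing a variable at the value it would take anyway leaves the solution unchanged.

A model is *acyclic* if the variables can be ordered so that each equation involves only earlier variables. It is *unitwise acyclic* if this holds with an order that may depend on $u$. Bonet calls these classes strong recursive and recursive. A model is *finite* if its domains and its set of units are finite, and *Boolean* if all domains are $\{0,1\}$.

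### 2.3 Causal Irrelevance

**Definition 1 (Causal Irrelevance; Galles and Pearl, 1997; Bonet, 2001).** Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint, with $\mathbf X,\mathbf Y$ nonempty. The *statement* $(\mathbf X\nrightarrow\mathbf Y\mid\mathbf Z)$ holds if
$$\mathbf Y_{\mathbf x,\mathbf z,\mathbf w}(u)=\mathbf Y_{\mathbf x',\mathbf z,\mathbf w}(u)$$
for every $\mathbf W$ disjoint from $\mathbf{XYZ}$ and all $u,\mathbf x,\mathbf x',\mathbf z,\mathbf w$. The statement is *single-effect* if $|\mathbf Y|=1$.

Let $\operatorname{Irr}(M)$ be the set of statements that hold in $M$. The single-effect statement
$$\operatorname{Par}(V;\mathbf P):=(\mathbf V\setminus(\mathbf P\cup\{V\})\nrightarrow V\mid\mathbf P)$$
says that $f_V$ depends only on $\mathbf P$ and $u$.

The *sum* $M\oplus M'$ of two Boolean models has the disjoint union of their units, and each unit keeps its equations. Thus $\operatorname{Irr}(M\oplus M')=\operatorname{Irr}(M)\cap\operatorname{Irr}(M')$.

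### 2.4 Axiomatizations

A *formula* is a Boolean combination of statements. It is *valid* in a class if it is true in every model of that class with variables $\mathbf V$. Any set $I$ of statements gives a truth assignment, in which exactly the members of $I$ are true.

A class is *finitely axiomatizable* if there is a $k$ with the following property. For every $\mathbf V$, each valid formula is a propositional consequence of the valid formulas that mention at most $k$ statements. Any sound and complete finite list of axiom schemata, used with modus ponens, supplies such a $k$.

The system $AX_{\rm uniq}$ consists of modus ponens, the propositional tautologies (A1), and the schemata below, in which all letters denote sets.

- **A2.** $(X\nrightarrow Y|Z)\Rightarrow(X\nrightarrow Y|ZW)$.
- **A3.** $(XW\nrightarrow Y|Z)\Rightarrow(X\nrightarrow Y|Z)$.
- **A4.** $(X\nrightarrow YW|Z)\wedge(X\nrightarrow Y|ZW)\Rightarrow(X\nrightarrow Y|Z)$.
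- **A5.** $(X\nrightarrow YW|Z)\wedge(W\nrightarrow Y|ZX)\Rightarrow(X\nrightarrow Y|ZW)$.
- **A6.** $(X\nrightarrow Y|ZW)\wedge(W\nrightarrow Y|ZX)\Rightarrow(XW\nrightarrow Y|Z)$.
- **A7.** $(X\nrightarrow Y|ZW)\wedge(X\nrightarrow W|ZY)\Rightarrow(X\nrightarrow YW|Z)$.
- **A8.** $(X\nrightarrow Y|ZV)\wedge(X\nrightarrow Y|ZU)\wedge(U\nrightarrow V|ZXW)\wedge(V\nrightarrow U|ZXW)\Rightarrow(X\nrightarrow Y|ZW)$.
- **A9.** $(X\nrightarrow YW|Z)\wedge(X\nrightarrow V|ZYW)\wedge(W\nrightarrow Y|ZX)\Rightarrow(X\nrightarrow YV|Z)$.

Under Definition 1, A4 can fail when $W$ has two elements. An example is $W_1=0$, $W_2=X\wedge W_1$, $Y=W_2$. Theorem 3 proves incompleteness even when every instance of A2–A9 is allowed.

## 3 Framework

Suppose a change in one variable switches several equations at once. The switches might cancel and leave an outcome unchanged. Our first lemma says that, in an acyclic system, such cancellation cannot survive every hard intervention.

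**Lemma 1.** *Give each variable of a finite set $\mathbf T$ two equations, of types 0 and 1, in the other variables of $\mathbf T$. Let $h$ be a function of $\mathbf T$. Let $\mathbf A\subseteq\mathbf T$ be ordered so that neither equation of any member involves a later member.*

*Suppose that, for every $\mathbf B\subseteq\mathbf A$ and every assignment to $\mathbf T\setminus\mathbf B$, solving $\mathbf B$ with all equations of type 0 gives the same value of $h$ as solving it with all equations of type 1. Then, for every assignment to $\mathbf T\setminus\mathbf A$, all $2^{|\mathbf A|}$ choices of types on $\mathbf A$ give the same value of $h$.*

*Proof.* We use induction on $|\mathbf A|$. The empty case is trivial. Let $A$ be the first member of $\mathbf A$. Its value depends on its own type and on no other. Fix $A$ at that value and apply the induction hypothesis to $\mathbf A\setminus\{A\}$. This lets us give all remaining members the type of $A$ without changing $h$. The two uniform choices agree by assumption. ∎

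The same step reduces any effect in an acyclic system to a single path.

**Definition 2 (Chain Model).** Let $\pi$ be a sequence of distinct variables. In the Boolean model $\operatorname{Ch}(\pi)$, each member of $\pi$ after the first copies its predecessor. All other equations are the constant 0.

In a chain model, a free variable equals its nearest intervened predecessor on $\pi$, or 0 if there is none. Therefore
$$(\mathbf X\nrightarrow\mathbf Y\mid\mathbf Z)\text{ fails in }\operatorname{Ch}(\pi)\iff\pi\text{ has a segment from }\mathbf X\text{ to }\mathbf Y\text{ that avoids }\mathbf Z.\tag{1}$$
Here a segment is a consecutive subsequence.

**Lemma 2.** *Suppose a single-effect statement fails in a unitwise acyclic model $M$. Then it fails in a chain model that satisfies every single-effect statement of $\operatorname{Irr}(M)$.*

To find the chain, we fix as many variables as possible while keeping the effect. We then transfer the intervention to the most immediate variable that is still free, and repeat. The proof is in Appendix A.1.

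Finally, we need a way to show that short formulas cannot refute a truth assignment.

**Lemma 3.** *Let $I$ be a set of statements, and let $M_1,\dots,M_{k+1}$ be models for which the symmetric differences $I\,\triangle\operatorname{Irr}(M_i)$ are pairwise disjoint. If a formula mentions at most $k$ statements and is true in every $M_i$, then it is true under $I$.*

*Proof.* One of the $k+1$ differences contains no statement of the formula. The formula has the same truth value in the corresponding model as under $I$. ∎

## 4 No Finite Axiomatization

Fix $m\ge3$ and take indices modulo $m$. Let $\mathbf V=\{X,Y\}\cup\mathbf S\cup\mathbf T$, where $\mathbf S=\{S_1,\dots,S_m\}$ and $\mathbf T=\{T_1,\dots,T_m\}$.

**Definition 3 (Ring Rule).** The rule $\mathcal R_m$ has conclusion $\sigma=(X\nrightarrow Y\mid\emptyset)$ and the following premises, for every $j$:

- **(P1)** $\sigma_j=(X\nrightarrow Y\mid T_j)$;
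- **(P2)** $\operatorname{Par}(T_j;\{S_j,T_{j-1}\})$;
- **(P3)** $\operatorname{Par}(S_j;\{X\}\cup(\mathbf S\setminus\{S_j\}))$;
- **(P4)** $\operatorname{Par}(Y;\mathbf T)$;
- **(P5)** $(T_j\nrightarrow T_{j-1}\mid\mathbf S)$.

The variables $\mathbf T$ form a ring, and each has its own control $S_j$. Premise (P5) says that a change at one point of the ring dies out before it reaches the preceding point.

**Lemma 4.** *The rule $\mathcal R_m$ is valid in $\mathcal T_{\rm uniq}$.*

Changing $X$ moves all the controls together. We instead move them one at a time. Each move leaves one ring variable unchanged, and fixing that variable breaks the cycle. Lemma 1 then shows that $Y$ does not change. The full proof is in Appendix A.2.

**Lemma 5.** *There is a set $I$ that contains every premise of $\mathcal R_m$ but not $\sigma$, and there are Boolean unitwise acyclic models $M_1,\dots,M_m$ with $\operatorname{Irr}(M_i)=I\setminus\{\sigma_i\}$.*

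In $M_i$, the effect of $X$ reaches $Y$ along a chain that visits every variable except $T_i$. The proper segments of all $m$ chains are present in every model, so only the statements $\sigma_i$ distinguish the models. The construction is in Appendix A.3.

**Theorem 1.** *Let $\mathcal T\subseteq\mathcal T_{\rm uniq}$ contain the Boolean unitwise acyclic models. Then $\mathcal T$ is not finitely axiomatizable, either in the full language or in the language of single-effect statements.*

*Proof.* Given $k\ge2$, take $m=k+1$. By Lemmas 3 and 5, the assignment $I$ satisfies every valid formula with at most $k$ statements, and hence every propositional consequence of such formulas. It falsifies $\mathcal R_m$, which is valid by Lemma 4 and uses only single-effect statements. ∎

## 5 Undecidability

### 5.1 Statements as Moves

Suppose no equation depends on the variable $Y$. Fix a unit and write $h=f_Y$. A *setting* $\mathbf v$ assigns a value to every variable except $Y$. A variable is *settled* in $\mathbf v$ if its equation holds there.

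Let $A\ne Y$, and let $\mathbf G\subseteq\mathbf V\setminus\{A,Y\}$ be a set of variables whose equations do not involve $A$. Define
$$[A:\mathbf G]:=\big(A\nrightarrow\{Y\}\cup\mathbf G\ \big|\ \mathbf V\setminus(\mathbf G\cup\{A,Y\})\big).$$
When everything outside $\mathbf G\cup\{Y\}$ is fixed, exactly one value of $\mathbf G$ settles all its members, and this value does not depend on $A$. Hence $[A:\mathbf G]$ holds if and only if, for every unit,
$$h(\mathbf v)=h(\mathbf v[A:=a])\quad\text{for all }a\text{ and all }\mathbf v\text{ in which }\mathbf G\text{ is settled.}\tag{2}$$
We call such a change of $A$ a *move* with *guard* $\mathbf G$. The guard stays settled, so moves are reversible.

### 5.2 Encoding a Counter Machine

A counter machine has finitely many states, including *start*, *accept*, and *reject*. Its transitions have the form $e=(q,\mathrm{op},q')$, where op is $\mathrm{inc}_i$, $\mathrm{dec}_i$, or $\mathrm{zero}_i$. A decrement applies only when counter $i$ is positive, and a zero test only when it is zero. At most one transition applies in any configuration, and none leaves *accept* or *reject*. All counters start at zero.

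We use one standard fact. No algorithm answers "yes" on every two-counter machine that accepts, answers "no" on every one that rejects, and halts on all machines. This follows from the same fact for Turing machines and the simulation of Minsky (1967).

We first add a clock. Replace each transition $(q,\mathrm{op},q')$ by $(q,\mathrm{op},q'')$ and $(q'',\mathrm{inc}_3,q')$, where $q''$ is a new state for that transition.

The *points* of the resulting machine are its states and its transitions. Each transition $e=(q,\mathrm{op},q')$ is *adjacent* to $q$ and to $q'$.

**Variables.** Besides $X$ and $Y$, we use $B_p,D_p$ for each point $p$, and $R_i,R_i',O_i$ for each counter $i\in\{1,2,3\}$. Their permitted parents are as follows.

| Variable | $X$ | $B_p$ | $D_p$ | $R_i$ | $R_i'$ | $O_i$ |
|---|---|---|---|---|---|---|
| Parent | none | none | $B_p$ | $R_i'$ | $R_i$ | $R_i$ |

Each pair $B_p,D_p$ acts as a switch. For $p=\textit{start}$, put $\mathrm{on}(p)=D_p$ and $\mathrm{off}(p)=B_p$. For every other point, put $\mathrm{on}(p)=B_p$ and $\mathrm{off}(p)=D_p$.

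**Tests and Writes.** At every state, $R_1',R_2',R_3'$ are *writable*. At *accept*, so is $X$. For a transition $e=(q,\mathrm{op},q')$, the next table gives the variable writable at $e$ and a *test* variable for each of its two adjacencies.

| op | Test between $q$ and $e$ | Writable at $e$ | Test between $e$ and $q'$ |
|---|---|---|---|
| $\mathrm{inc}_i$ | $R_i'$ | $R_i$ | $R_i$ |
| $\mathrm{dec}_i$ | $R_i$ | $R_i$ | $R_i'$ |
| $\mathrm{zero}_i$ | $O_i$ | none | $O_i$ |

For a point $p$ and an adjacent point $p'$, define the guards
$$\mathbf G(p)=\{\mathrm{on}(p)\}\cup\{\mathrm{off}(o):o\ne p\},$$
$$\mathbf G(p,p')=\{\mathrm{on}(p),\mathrm{test}(p,p')\}\cup\{\mathrm{off}(o):o\ne p,p'\}.$$

**The Implication.** The premise set $\Sigma$ contains:

- the statement $\operatorname{Par}$ given by the first table, for each variable other than $Y$;
- $[A:\mathbf G(p)]$ whenever $A$ is writable at $p$;
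- $[B_{p'}:\mathbf G(p,p')]$ for each ordered pair of adjacent points.

The conclusion is $[X:\mathbf G_0]$, where $\mathbf G_0$ consists of all $D_p$ and all $O_i$. In each bracketed statement, the moved variable is neither in the guard nor a parent of a member of the guard. Thus (2) applies.

**Lemma 6.** *If the machine accepts, every model of $\Sigma$ in $\mathcal T_{\rm uniq}$ satisfies $[X:\mathbf G_0]$.*

A counter is represented by the number of times the equations of $R_i'$ and $R_i$ have been applied to the initial value of $R_i$. The moves run the machine to *accept*, change $X$, and run it back. See Appendix A.4.

**Lemma 7.** *If the machine rejects, some finite model in $\mathcal T_{\rm uniq}$ satisfies $\Sigma$ and violates $[X:\mathbf G_0]$.*

Here we choose equations under which moves can only follow the machine forward or backward. The clock keeps the counters bounded in both directions. See Appendix A.5.

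**Theorem 2.** *Implication between irrelevance statements is undecidable over $\mathcal T_{\rm uniq}$, and also over its finite models. The implications valid in the finite models are not recursively enumerable.*

*Proof.* By Lemmas 6 and 7, a decision procedure for either class would separate accepting machines from rejecting ones. Finite countermodels can be enumerated and checked. If the implications valid in finite models could also be enumerated, that problem would be decidable. ∎

## 6 Acyclic Models

### 6.1 Joint Effects

For acyclic models, Bonet's calculus $AX_{\rm srec}$ adds one rule to $AX_{\rm uniq}$. It infers $\varphi$ from $\Gamma$ if $\varphi$ belongs to every maximal $AX_{\rm uniq}$-consistent extension of $\Gamma$ whose parent graph is acyclic. The parent graph is read from the statements $\operatorname{Par}(V;\mathbf P)$ in the extension. His Theorem 7 asserts that this calculus is complete.

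On $\mathbf V=\{A_1,\dots,A_m,Y\}$, consider the rule
$$\mathcal J_m:\qquad (A_1\nrightarrow A_m\mid\emptyset)\ \wedge\ \bigwedge_{i<m}(A_i\nrightarrow YA_{i+1}\mid\emptyset)\ \Longrightarrow\ (A_1\nrightarrow YA_m\mid\emptyset).$$

**Theorem 3.** *Let $m\ge9$. The rule $\mathcal J_m$ is valid in $\mathcal T_{\rm uniq}$, but it is not a propositional consequence of the formulas with at most $m-4$ statements that are valid in Boolean acyclic models. Its conclusion cannot be derived from its premises in $AX_{\rm uniq}$ or in $AX_{\rm srec}$.*

*Hence both calculi are incomplete, and no class between the Boolean acyclic models and $\mathcal T_{\rm uniq}$ is finitely axiomatizable.*

The proof of validity passes through the claim that $A_i$ cannot affect $Y$ while $A_m$ is left free. The statement $(A_i\nrightarrow YA_m\mid\emptyset)$ cannot record this claim when $A_i$ affects $A_m$. The details are in Appendix A.6.

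### 6.2 Single Effects

**Theorem 4.** *Implication between single-effect statements is coNP-complete, over acyclic models and over unitwise acyclic models.*

*Proof.* By Lemma 2, an implication fails in either class if and only if it fails in a chain model. By (1), a proposed chain can be checked in polynomial time. So the problem is in coNP.

For hardness, we use the following NP-complete problem (Gabow et al., 1976). Given a digraph, vertices $S\ne T$, and a list of forbidden pairs, decide whether some path from $S$ to $T$ contains at most one vertex of each pair.

Take the vertices as variables. For each ordered non-edge $(A,B)$, add the premise $(A\nrightarrow B\mid\mathbf V\setminus\{A,B\})$. For each forbidden pair, add $(A\nrightarrow B\mid\emptyset)$ and $(B\nrightarrow A\mid\emptyset)$. By (1), some chain model satisfies these premises and violates $(S\nrightarrow T\mid\emptyset)$ exactly when the required path exists. ∎

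## 7 Discussion

Reasoning about causal irrelevance without faithfulness meets the same two barriers as reasoning about conditional independence: there is no finite set of axioms and no decision procedure. The most-immediate-child principle identifies a case that escapes the second barrier. With one effect variable and no cycles, every invalid inference is refuted by a single chain.

**Limitations.** Theorem 2 uses joint effects, three two-variable cycles, and domains of unbounded size. We have not determined whether single-effect implication is decidable over $\mathcal T_{\rm uniq}$. All our results concern unit-level irrelevance. They do not cover the distributional notion that Galles and Pearl also introduced.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 2

Suppose $(\mathbf X\nrightarrow Y\mid\mathbf Z)$ fails at a unit $u$. Fix that unit and a topological order for it.

Call $(A,a,a',\mathbf w)$ a *witness* if $A,Y\notin\mathbf W$ and $Y_{a,\mathbf w}\ne Y_{a',\mathbf w}$. Call it *tight* if no extension of $\mathbf w$ to more variables gives a witness. Changing the coordinates of $\mathbf X$ one at a time yields a witness with $A\in\mathbf X$ and $\mathbf Z\subseteq\mathbf W$. Extend it until it is tight.

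Let $C_1,\dots,C_{\ell-1}$ be the variables outside $\mathbf W\cup\{A,Y\}$, in topological order. Put $C_0=A$ and $C_\ell=Y$. Each intermediate $C_j$ takes different values under $a$ and $a'$, since otherwise composition would let us fix it. It also precedes $Y$, since otherwise fixing it would not affect $Y$. Fixing later variables does not alter $C_j$, so
$$(C_i\nrightarrow C_j\mid\mathbf V\setminus\{C_i,\dots,C_j\})\ \text{ fails in }M\tag{3}$$
for $i=0$ and every $j>0$.

Suppose $\ell\ge2$, and let $c,c'$ be the values of $C_1$ under $a,a'$. No intervention $\mathbf w'$ on a subset of $\{C_2,\dots,C_{\ell-1}\}$ changes these values. Composition and tightness therefore give
$$Y_{a,\mathbf w,\mathbf w'}=Y_{c,a,\mathbf w,\mathbf w'},\qquad Y_{a',\mathbf w,\mathbf w'}=Y_{c',a',\mathbf w,\mathbf w'}=Y_{c',a,\mathbf w,\mathbf w'}.$$
The two left sides differ exactly when $\mathbf w'$ is empty. Hence $(C_1,c,c',(a,\mathbf w))$ is a tight witness. By induction, (3) holds for all $i<j$.

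Let $\pi=(C_0,\dots,C_\ell)$. By (1), the original statement fails in $\operatorname{Ch}(\pi)$. Now suppose any statement $(\mathbf X'\nrightarrow Y'\mid\mathbf Z')$ fails there. A shortest segment witnessing this runs from some $C_i\in\mathbf X'$ to $C_j=Y'$ and contains no other member of $\mathbf X'\mathbf Z'$. By (3), that statement also fails in $M$. ∎

### A.2 Proof of Lemma 4

Fix a unit, two values $x^0,x^1$, and an intervention $\mathbf w$ on a subset of $\mathbf{ST}$. We must show $Y_{x^0,\mathbf w}=Y_{x^1,\mathbf w}$. If $\mathbf W$ meets $\mathbf T$, this follows from (P1). So assume $\mathbf W\subseteq\mathbf S$.

By (P3), the equations of $\mathbf S$ involve only $X$ and $\mathbf S$. By uniqueness, $\mathbf S$ therefore takes a single value $\mathbf s^b$ under $do(x^b,\mathbf w)$, whatever is done to $\mathbf T$. Using (P2), give $T_j$ the two equations
$$T_j=f_{T_j}(s_j^b,T_{j-1}),\qquad b\in\{0,1\}.$$
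By (P4), $h=f_Y$ is a function of $\mathbf T$.

Take any $\mathbf B\subsetneq\mathbf T$ and any assignment to $\mathbf T\setminus\mathbf B$. Solving $\mathbf B$ with the equations of type $b$ gives its value under that assignment together with $do(x^b,\mathbf w)$. By (P1), the resulting value of $h$ does not depend on $b$. Removing one variable from the ring leaves a path, so Lemma 1 applies to $\mathbf A=\mathbf T\setminus\{T_j\}$ for every $j$.

For $\mathbf c\in\{0,1\}^m$, let $\mathbf s^{\mathbf c}=(s_1^{c_1},\dots,s_m^{c_m})$. Let $\tau(\mathbf c)$ be the value of $\mathbf T$ under $do(\mathbf s^{\mathbf c})$. This is the unique solution of the ring when each $T_j$ uses type $c_j$.

Suppose $\mathbf c$ and $\mathbf c'$ differ only at $j$. Both $\tau(\mathbf c)$ and $\tau(\mathbf c')$ satisfy the equations chosen by $\mathbf c$ at every index other than $j$. They are thus the values of $\mathbf T$ under $do(\mathbf s^{\mathbf c},t_j)$ for two values of $t_j$. By (P5), they agree at $T_{j-1}$.

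Fix $T_{j-1}$ at this common value. Then $\tau(\mathbf c)$ and $\tau(\mathbf c')$ solve $\mathbf T\setminus\{T_{j-1}\}$ for two choices of types. Lemma 1 gives $h(\tau(\mathbf c))=h(\tau(\mathbf c'))$.

Changing one coordinate at a time, we conclude that
$$Y_{x^0,\mathbf w}=h(\tau(0,\dots,0))=h(\tau(1,\dots,1))=Y_{x^1,\mathbf w}.\qquad∎$$

### A.3 Proof of Lemma 5

For each $i$, let
$$\pi_i=(X,\ S_{i+2},S_{i+3},\dots,S_{i+m+1},\ T_{i+1},T_{i+2},\dots,T_{i+m-1},\ Y).$$
This sequence contains every variable except $T_i$, and it enters $\mathbf T$ by the step from $S_{i+1}$ to $T_{i+1}$.

Let $N$ be the sum of the $2m$ chain models obtained by deleting either $X$ or $Y$ from some $\pi_i$. A statement fails in $N$ exactly when a proper segment of some $\pi_i$ witnesses the failure as in (1). Define
$$M_i=N\oplus\operatorname{Ch}(\pi_i),\qquad I=\operatorname{Irr}(N)\setminus\{\sigma\}.$$

**The premises belong to $I$.**

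- (P1): No proper segment contains both $X$ and $Y$.
- (P2): The predecessor of $T_j$ is always $S_j$ or $T_{j-1}$.
- (P3): The predecessor of $S_j$ is always $X$ or $S_{j-1}$.
- (P4): The predecessor of $Y$ is always in $\mathbf T$.
- (P5): If $T_{j-1}$ and $T_j$ both occur on $\pi_i$, then $T_{j-1}$ comes first.

**The model $M_i$ differs from $I$ only at $\sigma_i$.** Both $\sigma$ and $\sigma_i$ hold in $N$ and fail in $M_i$. Conversely, suppose $(\mathbf X\nrightarrow\mathbf Y\mid\mathbf Z)$ holds in $N$ and fails in $M_i$. The witnessing segment must be all of $\pi_i$. So $X\in\mathbf X$, $Y\in\mathbf Y$, and $\mathbf Z\subseteq\{T_i\}$.

Suppose $\mathbf X$ contains another variable $V$. If $V$ lies on $\pi_i$, the segment from $V$ to $Y$ witnesses failure in $N$. Otherwise $V=T_i$, so $\mathbf Z=\emptyset$, and the segment from $T_i$ to $Y$ on any other $\pi_j$ witnesses failure in $N$. Both cases are contradictions, so $\mathbf X=\{X\}$.

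The same argument with segments starting at $X$ gives $\mathbf Y=\{Y\}$. The statement is therefore $\sigma$ or $\sigma_i$. ∎

### A.4 Proof of Lemma 6

Fix a model of $\Sigma$, a unit, and a setting $\mathbf v$ in which $\mathbf G_0$ is settled. No move changes any $D_p$ or $O_i$. Giving $B_p$ its initial value therefore settles $D_p$, and giving it the constant $f_{B_p}$ settles $B_p$. So whenever a move on $B_p$ is allowed, we can settle either $\mathrm{on}(p)$ or $\mathrm{off}(p)$, as we choose.

Suppose $\mathbf G(p)$ and $\mathrm{test}(p,p')$ are settled. Then we can *pass* from $p$ to $p'$ in two moves. First settle $\mathrm{on}(p')$, using the guard $\mathbf G(p,p')$. Then settle $\mathrm{off}(p)$, using $\mathbf G(p',p)$. Afterward $\mathbf G(p')$ is settled.

Let $\rho_i(0)$ be the value of $R_i$ in $\mathbf v$, and put $\rho_i(n+1)=f_{R_i}(f_{R_i'}(\rho_i(n)))$. A setting reached from $\mathbf v$ *represents* the configuration $(q,n_1,n_2,n_3)$ if $\mathbf G(q)$ is settled and $R_i=\rho_i(n_i)$ for each $i$. The setting $\mathbf v$ represents the initial configuration. Each machine step along $e=(q,\mathrm{op},q')$ is simulated as follows.

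- **Increment from $n$.** Write $R_i':=f_{R_i'}(\rho_i(n))$, which settles $R_i'$, and pass to $e$. Write $R_i:=\rho_i(n+1)$, which settles $R_i$, and pass to $q'$.
- **Decrement from $n+1$.** Write $R_i':=f_{R_i'}(\rho_i(n))$, which settles $R_i$, and pass to $e$. Write $R_i:=\rho_i(n)$, which settles $R_i'$, and pass to $q'$.
- **Zero test.** Since $R_i=\rho_i(0)$, the variable $O_i$ is settled. Pass to $e$ and then to $q'$.

The machine accepts, so these moves reach a setting $\mathbf v^*$ in which $\mathbf G(\textit{accept})$ is settled. None of them changes $X$, and no guard depends on $X$. For any $x$, the same moves therefore take $\mathbf v[X:=x]$ to $\mathbf v^*[X:=x]$. Since $X$ is writable at *accept*, (2) gives
$$h(\mathbf v)=h(\mathbf v^*)=h(\mathbf v^*[X:=x])=h(\mathbf v[X:=x]).$$
By (2) again, $[X:\mathbf G_0]$ holds. ∎

### A.5 Proof of Lemma 7

**Bounding the counters.** Let $\mathcal C$ be the set of configurations reachable from the initial one by forward and backward steps. By determinism, the forward run from every member of $\mathcal C$ ends in the same rejecting configuration. In particular, no member has state *accept*.

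Let $t$ be the clock value in that final configuration. The clock never decreases, and it increases at every second step. So each of these runs has length at most $2t+1$. It follows that $\mathcal C$ is finite. Choose $L$ larger than every counter value in $\mathcal C$.

**The model.** There is one unit. The variables $R_i,R_i',O_i$ have domain $\{0,\dots,L\}$, and the others are Boolean. The equations are
$$X=0,\quad B_p=1,\quad D_p=B_p,\quad R_i=\min(R_i'+1,L),\quad R_i'=R_i,\quad O_i=R_i.$$
These determine which moves $\Sigma$ allows. Let $K$ be the set of settings reachable by these moves from the all-zero setting $\mathbf 0$, and let $f_Y$ be the indicator of $K$.

The only cycles are the pairs $R_i,R_i'$. When both members are free, their unique solution is $(L,L)$. Hence the model is in $\mathcal T_{\rm uniq}$. Moves are reversible, so they preserve $f_Y$, and the model satisfies $\Sigma$.

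The set $\mathbf G_0$ is settled in $\mathbf 0$. It suffices to show that $X=0$ throughout $K$, since then $f_Y(\mathbf 0)\ne f_Y(\mathbf 0[X:=1])$.

**Good points.** Throughout $K$ we have $D_p=O_i=0$. Thus $O_i$ is settled exactly when $R_i=0$, and exactly one of $\mathrm{on}(p),\mathrm{off}(p)$ is settled. Call $p$ *active* if $\mathrm{on}(p)$ is settled.

Write $\mathbf r=(r_1,r_2,r_3)$, and let $\mathbf r^{(i)}$ be $\mathbf r$ with $r_i$ replaced by $r_i'$. In a given setting, a state $q$ is *good* if $(q,\mathbf r)\in\mathcal C$. A transition $e=(q,\mathrm{op},q')$ is *good* under the following condition:

- for $\mathrm{inc}_i$, if $(q,\mathbf r^{(i)})\in\mathcal C$;
- for $\mathrm{dec}_i$, if $(q',\mathbf r^{(i)})\in\mathcal C$;
- for $\mathrm{zero}_i$, if $(q,\mathbf r)\in\mathcal C$ and $r_i=0$.

We claim that if two points are adjacent, their test is settled, and one is good, then so is the other. There are three kinds of test.

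- If the test is $R_i'$, then $r_i'=r_i$, and the two conditions coincide.
- If the test is $R_i$, then $r_i=\min(r_i'+1,L)$. Goodness of either point gives $r_i<L$ or $r_i'<L$, so $r_i=r_i'+1$. The two configurations are then one machine step apart.
- If the test is $O_i$, then $r_i=0$. The two configurations are equal or one step apart.

**The invariant.** Every setting in $K$ has $X=0$, has one or two active points, and has only good active points. This holds in $\mathbf 0$, where only *start* is active. We check that each move preserves it.

A move with guard $\mathbf G(p,p')$ requires $p$ to be active, hence good, and requires all points other than $p,p'$ to be inactive. It changes only whether $p'$ is active, and $p'$ is good by the claim.

A move with guard $\mathbf G(p)$ requires $p$ to be the only active point. It changes a variable on which the goodness of $p$ does not depend. That variable cannot be $X$, because *accept* is never good. ∎

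### A.6 Proof of Theorem 3

**Validity.** Assume the premises of $\mathcal J_m$ and fix a unit. We show by downward induction on $i<m$ that $Y_{a_i,\mathbf w}$ does not depend on $a_i$ whenever $\mathbf W$ avoids $\{A_i,A_m,Y\}$.

If $A_{i+1}\notin\mathbf W$, this follows from the premise for $i$. That covers the base case $i=m-1$. Otherwise write $\mathbf w=(a_{i+1},\mathbf w')$. By the induction hypothesis, $Y_{a_i,a_{i+1},\mathbf w'}$ does not depend on $a_{i+1}$. By composition it equals $Y_{a_i,\mathbf w'}$, and the first case applies.

The claim for $i=1$, together with $(A_1\nrightarrow A_m\mid\emptyset)$, gives the conclusion.

**Gate models.** For nonempty $\mathbf K$ and $V\notin\mathbf K$, let $\langle\mathbf K\to V\rangle$ be the Boolean model in which $V$ is the conjunction of $\mathbf K$ and all other equations are 0. A free member of $\mathbf K$ forces $V=0$, so
$$(\mathbf X\nrightarrow\mathbf Y\mid\mathbf Z)\text{ fails}\iff V\in\mathbf Y,\quad \mathbf X\cap\mathbf K\ne\emptyset,\quad \mathbf Y\cap\mathbf K=\emptyset.\tag{4}$$

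Write $\mathbf A_i=\{A_1,\dots,A_i\}$. Let $N$ be the sum of $\langle\mathbf A_m\to Y\rangle$ and all $\langle\{A_l\}\to A_j\rangle$ with $j\ge l+2$ and $(l,j)\ne(1,m)$. For $2\le i\le m-2$, let
$$M_i=N\oplus\langle\mathbf A_i\to Y\rangle.$$
These $m-3$ models are acyclic, with order $A_1,\dots,A_m,Y$.

Obtain $I$ from $\operatorname{Irr}(N)$ by deleting the statements with $A_1\in\mathbf X$ and $\mathbf Y=\{Y,A_m\}$. By (4), $I$ contains the premises of $\mathcal J_m$ but not its conclusion. The deleted statements fail in every $M_i$, so $\operatorname{Irr}(M_i)\subseteq I$.

Suppose a statement of $I$ fails in $M_i$. Then $Y\in\mathbf Y$, the set $\mathbf Y$ avoids $\mathbf A_i$, and $\mathbf X$ contains some $A_l$ with $l\le i$. Since the statement holds in $N$, we have $\mathbf Y\ne\{Y\}$, and every $A_j\in\mathbf Y$ has $j=l+1$ or $(l,j)=(1,m)$.

If $l=1$, then $j>i\ge2$ forces $\mathbf Y=\{Y,A_m\}$, and such statements were deleted. So $l>1$, which forces $l=i$ and $\mathbf Y=\{Y,A_{i+1}\}$. The sets $I\,\triangle\operatorname{Irr}(M_i)$ are therefore pairwise disjoint.

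By Lemma 3, $I$ satisfies every formula with at most $m-4$ statements that is true in all $M_i$. This proves the claim about propositional consequence.

**Bonet's calculi.** Every gate model satisfies every instance of A2–A9. To check this, note that condition (4) ignores $\mathbf Z$.

- A2, A3, A4, A6, A7, and A8 follow immediately.
- If the conclusion of A5 fails, then its first premise fails when $W$ avoids $\mathbf K$, and its second premise fails otherwise.
- With conditioning sets ignored, A9 follows from A5 and A7.

Each instance has a conjunction of statements as its premise and one statement as its conclusion, so it also holds in sums of gate models. It mentions at most $5\le m-4$ statements, so it is true under $I$.

Let $\Gamma^*$ be the set of all formulas true under $I$. It is a maximal $AX_{\rm uniq}$-consistent set. It agrees with $N$ on single-effect statements, so its parent graph is acyclic. Hence the extra rule of $AX_{\rm srec}$, applied to any subset of $\Gamma^*$, yields only members of $\Gamma^*$.

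Every derivation from the premises of $\mathcal J_m$, in either calculus, therefore stays inside $\Gamma^*$. The conclusion of $\mathcal J_m$ is not in $\Gamma^*$. ∎
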